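# Sobolev Approximation by Convolutional Residual Networks: A Short Proof without Multiplication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chen, Er, Liao, Zhang and Zhao (2022) showed that convolutional residual networks (ConvResNets) approximate a Sobolev function together with its gradient, on a hypercube and on a low-dimensional manifold, for any choice of width and number of blocks. We give a short proof of both results. The target function is replaced by a sum of cosines. Each cosine is replaced by its piecewise linear interpolant, which a narrow network of logarithmic depth computes exactly. On a manifold, the cutoff of each chart is absorbed into the arguments of the cosines. The proof uses no local polynomials, no approximate multiplication and no analysis near chart boundaries. It also gives bounded weights and, on a manifold, a number of channels independent of the ambient dimension.

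## 1 Introduction

A neural network can be uniformly close to a smooth function and still have a very large Lipschitz constant. Since the Lipschitz constant governs the response to input perturbations, one wants approximation guarantees that cover derivatives as well as values. Liu et al. [12] obtained such guarantees for ReLU ConvResNets.

**Theorem 1 (informal; Liu et al. [12]).** Let $\alpha\ge2$ be an integer. ConvResNets with $O(\widetilde M)$ blocks of logarithmic depth and $O(\widetilde J)$ channels approximate

- (Euclidean) the unit ball of $W^{\alpha,p}((0,1)^D)$, with $W^{s,p}$ error $O((\widetilde M\widetilde J)^{-(\alpha-s)/D})$ for $s\in[0,1]$;
- (Manifold) the unit ball of $W^{\alpha,\infty}(\mathcal M)$, where $\mathcal M\subset\mathbb R^D$ is a compact $d$-dimensional manifold, with $W^{k,\infty}$ error $O((\widetilde M\widetilde J)^{-(\alpha-k)/d})$ for $k\in\{0,1\}$.

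The proof in [12] is local. It glues averaged Taylor polynomials with a fine partition of unity, builds each term from a chain of approximate multiplications, and tracks derivative errors along the chain. On a manifold it also approximates squared distances and chart indicators. The approximate indicators become steeper as the network grows, so a separate estimate is needed near the boundary of each chart.

In this paper we prove the theorem without these steps. We use three facts.

1. A periodic Sobolev function is approximated at the required rate by a trigonometric polynomial, obtained from one convolution.
2. The piecewise linear interpolant of a cosine on a grid of mesh $2^{-m}$ is a ReLU network of width $12$ and depth $2m+1$.
3. The identity $2\cos A\cos\gamma=\cos(A+\gamma)+\cos(A-\gamma)$ turns multiplication by a cutoff $\cos\gamma$ into a change of phase.

The only error made in passing to a network is that of linear interpolation in one variable, and one lemma serves both settings. Beyond elementary analysis, we quote only the Sobolev extension theorem and three standard estimates on the reach. The latter are used only to set up the atlas.

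**Related work.** The local method goes back to Yarotsky [19] and was carried over to Sobolev norms by Gühring, Kutyniok and Petersen [6]. Recent first-order bounds for ReLU networks still rely on approximate multiplication [9, 18]. Zhou and Shi [20] treat convolutional networks on manifolds by a kernel method, but their networks also use the squared ReLU. The distribution of a sum of small networks over residual blocks is due to Oono and Suzuki [15]; see also [11]. We prove the version we need directly.

Passing through trigonometric polynomials is a classical strategy for shallow networks [13]. Schneider, Ullrich and Vybíral [16] gave a nonlocal proof for deep ReLU networks using a piecewise linear Riesz basis, for smoothness below one. The usual cosine network of constant width, from Perekrestenko et al. [8], has depth $O(\log^2(1/\varepsilon))$, which is too large for Theorem 1.

Our cosine network is an explicit instance of known mechanisms. Evaluating a cosine by successive rotations is the idea of Volder's CORDIC algorithm [17]. Huybrechs [7] combines folding with the addition formulas in ReLU networks. Daubechies et al. [3] realize refinement cascades exactly with fixed width and linear depth, and Li and Wang [10] allow the matrices to depend on the level. The closest construction is that of Bolorkhuu and Gantumur [2], who combine tent-map folding, an exact sign switch on a cone, and an adjoint recursion for profiles vanishing at the endpoints. Lemma 4 below uses these three devices and is proved from scratch. Our contribution is the reduction of both parts of Theorem 1 to that lemma, including the treatment of chart cutoffs as phases.

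**Notations.** We write $\sigma(t)=\max(t,0)$ and $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$, both applied entrywise. The Euclidean norm is $|x|$, and $B_r(c)$ is an open Euclidean ball. For a function $g$ on a set $X$, we write $\|g\|_X=\sup_X|g|$, and $\operatorname{Lip}_X(g)$ is its Lipschitz constant for the Euclidean distance. The torus is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The constant $C$ may change from line to line and depends only on the parameters listed in the statement being proved.

## 2 Preliminary

### 2.1 Sobolev Functions

For an integer $\alpha\geq0$, the norm $\|f\|_{W^{\alpha,p}(\Omega)}$ is the $\ell^p$ norm of the numbers $\|\partial^\mu f\|_{L^p(\Omega)}$, taken over multi-indices $\mu$ of order at most $\alpha$. For $0<s<1$ and $p<\infty$,

$$
\|f\|_{W^{s,p}(\Omega)}^p=\|f\|_{L^p(\Omega)}^p+\int_\Omega\int_\Omega\frac{|f(x)-f(y)|^p}{|x-y|^{sp+D}}\,dx\,dy .
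$$

For $p=\infty$ one takes the maximum of $\|f\|_{L^\infty}$ and $\operatorname{ess\,sup}|f(x)-f(y)|/|x-y|^s$.

On a compact manifold, fix a finite smooth atlas $\{(U_i,\varphi_i)\}_{i=1}^{C_{\mathcal M}}$ and a smooth partition of unity with $\operatorname{supp}\rho_i\subset U_i$. As in [12], set

$$
\|f\|_{W^{k,\infty}(\mathcal M)}=\sum_i\|(f\rho_i)\circ\varphi_i^{-1}\|_{W^{k,\infty}(\varphi_i(U_i))}. \tag{1}
$$

### 2.2 Convolutional Residual Networks

We use the architecture of [12]. A filter $\mathcal W\in\mathbb R^{q'\times K\times q}$ of size $K$ maps a matrix $Z\in\mathbb R^{D\times q}$ with $q$ channels to

$$
(\mathcal W*Z)_{i,j}=\sum_{k=1}^K\sum_{l=1}^q\mathcal W_{j,k,l}\,Z_{i+k-1,l},\qquad 1\le i\le D,\quad 1\le j\le q',
$$

where rows of $Z$ beyond the $D$-th are zero. A layer applies a filter, adds a bias, and applies $\sigma$. A residual block is a map $Z\mapsto Z+\operatorname{Conv}(Z)$, where $\operatorname{Conv}$ is a composition of layers.

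A ConvResNet pads its input $x\in\mathbb R^D$ to a matrix $[x\ 0\ \cdots\ 0]$, applies residual blocks, and returns an affine function of the entries of the result. The class $\mathcal C(M,L,J,K,\kappa_1,\kappa_2)$ consists of the ConvResNets with $M$ blocks, at most $L$ layers per block, at most $J$ channels, and filter size at most $K$. The parameters of the blocks are bounded in absolute value by $\kappa_1$, and those of the output map by $\kappa_2$.

## 3 Approximation in Euclidean Space

**Assumption 1.** $\alpha\ge2$ is an integer, $1\le p\le\infty$, and $\|f\|_{W^{\alpha,p}((0,1)^D)}\le1$.

Put $c_{s,p}=(s(1-s))^{-1/p}$ if $0<s<1$ and $p<\infty$, and $c_{s,p}=1$ otherwise.

**Theorem 2.** There is a constant $C=C(D,\alpha,p)$ with the following property. For all integers $K\in[2,D]$ and $\widetilde M,\widetilde J\ge1$, and every $f$ satisfying Assumption 1, some

$$
\widetilde f\in\mathcal C\big(\widetilde M,\ C\log(2\widetilde M\widetilde J),\ C\widetilde J,\ K,\ C,\ 1\big)
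$$

satisfies

$$
\|\widetilde f-f\|_{W^{s,p}((0,1)^D)}\le C\,c_{s,p}\,(\widetilde M\widetilde J)^{-\frac{\alpha-s}{D}}\qquad\text{for all }s\in[0,1].
$$

**Bounded weights.** The theorem in [12, Section 3] allows $\kappa_1,\kappa_2=O((\widetilde M\widetilde J)^{1/D})$. Here both are constant, and the other size parameters have the same orders as there.

**Dependence on $s$.** The constant obtained in [12, Appendix C] also depends on $s$, although the statement there does not list it. Such a dependence is forced by the normalization of the fractional norm; see the remark ending Appendix C below.

## 4 Approximation on Manifold

The reach of $\mathcal M\subset\mathbb R^D$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point on $\mathcal M$.

**Assumption 2.** $\mathcal M\subset[-B,B]^D$ is a smooth compact $d$-dimensional submanifold without boundary, with reach $\tau>0$.

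**Assumption 3.** $\alpha\ge2$ is an integer and $\|f\|_{W^{\alpha,\infty}(\mathcal M)}\le1$.

As in the proof in [12], the norm (1) refers to an atlas of rescaled tangent projections. We fix one in Appendix A.

**Theorem 3.** Under Assumption 2 there is a constant $C$, depending only on $d,\alpha,B,\tau$ and the surface area of $\mathcal M$, with the following property. For all integers $K\in[2,D]$ and $\widetilde M,\widetilde J\ge1$, and every $f$ satisfying Assumption 3, some

$$
\widetilde f\in\mathcal C\big(\widetilde M,\ D+C\log(2\widetilde M\widetilde J),\ C\widetilde J,\ K,\ C,\ 1\big)
$$

satisfies

$$
\|\widetilde f-f\|_{W^{k,\infty}(\mathcal M)}\le C(\widetilde M\widetilde J)^{-\frac{\alpha-k}{d}}\qquad\text{for }k=0,1.
$$

**Ambient dimension.** The theorem in [12, Section 4] uses $O(D\widetilde J)$ channels and weights of size $O((\widetilde M\widetilde J)^{1/d})$. In Theorem 3 the weights are bounded, and $D$ enters the size parameters only through the additive term in the depth.

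**Other atlases.** Any two norms of the form (1) are equivalent. This follows from the chain and product rules, since transition maps have bounded derivatives on compact sets. Theorem 3 therefore holds for every finite smooth atlas and partition of unity, with $C$ depending on that choice too.

## 5 Proof Sketch

Complete proofs are in Appendices A–E.

### 5.1 Proof Sketch of Theorem 2

**Step 1: Trigonometric approximation.** Let $N^D=\widetilde M\widetilde J$. We extend $f$ to a periodic function and cut off its frequencies above $N$. This leaves $O(N^D)$ cosines, with error $O(N^{k-\alpha})$ in $W^{k,p}$ for $k=0,1$.

**Step 2: Network implementation.** We interpolate each cosine on a grid whose mesh is a large negative power of $N$. This costs depth $O(\log N)$ and makes the errors small enough to be added by the triangle inequality. Each residual block computes $O(\widetilde J)$ interpolants.

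**Step 3: Error estimation.** The bounds for $s=0$ and $s=1$ imply those for $0<s<1$.

### 5.2 Proof Sketch of Theorem 3

On its chart, $f\rho_i$ is a function of $d$ affine coordinates. Distant parts of $\mathcal M$ can have the same coordinates, so a cutoff is needed. We use $\cos\gamma_i$, where $\gamma_i$ is a fixed two-layer network equal to $0$ on $\operatorname{supp}\rho_i$ and to $\pi/2$ on $\mathcal M\setminus U_i$. A sum of cosines multiplied by $\cos\gamma_i$ is again a sum of cosines. Steps 1 and 2 therefore apply, now with $N^d=\widetilde M\widetilde J$.

## 6 Conclusion

The first-order approximation rates of ConvResNets follow from trigonometric approximation and linear interpolation of the cosine. The passage from a hypercube to a manifold needs one fixed cutoff per chart and one trigonometric identity. In both settings the weights stay bounded as the network grows.

# Appendix

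## A Charts on a Manifold

We use three standard facts, valid for $x,y\in\mathcal M$ under Assumption 2.

- (R1) $\operatorname{dist}(y-x,T_x\mathcal M)\le|y-x|^2/(2\tau)$ [4, Theorem 4.18].
- (R2) The largest principal angle $\vartheta$ between $T_x\mathcal M$ and $T_y\mathcal M$ satisfies $\sin(\vartheta/2)\le|x-y|/(2\tau)$ [1]. Hence $\operatorname{dist}(v,T_y\mathcal M)\le|v|\,|x-y|/\tau$ for $v\in T_x\mathcal M$.
- (R3) For $0<\varepsilon\le\tau/8$, the surface area of $\mathcal M\cap B_\varepsilon(x)$ is at least $c_d\varepsilon^d$, where $c_d>0$ depends only on $d$ [14, Lemma 5.3].

Let $r=\tau/8$, and let $c_1,\dots,c_{C_{\mathcal M}}$ be a maximal subset of $\mathcal M$ with mutual distances at least $r/8$. Every point of $\mathcal M$ is then within $r/8$ of some $c_j$. Let the columns of $V_i$ be an orthonormal basis of $T_{c_i}\mathcal M$. Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/3,\infty)$. Define

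$$
U_i=\mathcal M\cap B_r(c_i),\qquad
\varphi_i(x)=\frac{V_i^\top(x-c_i)}{2r}+\frac12\mathbf 1,\qquad
\rho_i(x)=\frac{\eta(|x-c_i|/r)}{\sum_j\eta(|x-c_j|/r)} .
$$

The $\rho_i$ form a smooth partition of unity on $\mathcal M$, with $\operatorname{supp}\rho_i\subset B_{r/2}(c_i)$.

**Lemma 1.** Each $\varphi_i$ maps $U_i$ diffeomorphically onto an open subset of $(0,1)^d$, and its inverse is $4r$-Lipschitz. The numbers $C_{\mathcal M}$ and $\operatorname{Lip}_{\mathcal M}(\rho_i)$ are bounded in terms of $d$, $\tau$ and the surface area.

*Proof.* For $x,y\in U_i$, (R1) and (R2) give

$$
\operatorname{dist}(y-x,T_{c_i}\mathcal M)\le\Big(\frac{|y-x|}{2\tau}+\frac r\tau\Big)|y-x|\le\frac{|y-x|}4 .
$$

Thus $|V_i^\top(y-x)|\ge|y-x|/2$. This gives the Lipschitz bound. It also shows that $\varphi_i|_{U_i}$ is an injective immersion between $d$-manifolds, hence a diffeomorphism onto an open set.

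The balls $B_{r/16}(c_i)$ are disjoint, so (R3) bounds $C_{\mathcal M}$. The denominator of $\rho_i$ is at least $1$ on $\mathcal M$, so $\operatorname{Lip}_{\mathcal M}(\rho_i)\le(1+C_{\mathcal M})\|\eta'\|_\infty/r$. ∎

## B Multi-layer Perceptrons

Let $\mathcal F_D(\ell,w,\kappa)$ be the class of functions

$$
x\in\mathbb R^D\ \longmapsto\ v^\top\sigma\big(W_\ell\cdots\sigma(W_1x+b_1)\cdots+b_\ell\big) \tag{2}
$$

with at most $w$ neurons per layer, with $\|b_1\|_\infty\le D\kappa$, and with all other parameters bounded by $\kappa$. A sum of $q$ such functions lies in $\mathcal F_D(\ell,qw,\kappa)$, by placing the networks side by side.

We say that a layer *stores* a quantity $y$ if it contains the neurons $\sigma(y)$ and $\sigma(-y)$. Both $y$ and $|y|$ are then linear functions of that layer.

## C Proof of Theorem 2

Write $\Omega=(0,1)^D$, $P=\widetilde M\widetilde J$ and $N=P^{1/D}$.

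**Step 1: Trigonometric approximation.** We use the following form of Jackson's classical estimate, proved in Appendix E.1.

**Lemma 2.** Let $\alpha\ge2$ be an integer, $1\le p\le\infty$, and $N\ge1$ a real number. For each real-valued $G\in W^{\alpha,p}(\mathbb T^d)$ there is a sum

$$
T(z)=\sum_{\nu\in\mathbb Z^d,\ \|\nu\|_\infty\le N}a_\nu\cos(\nu\cdot z+\theta_\nu),\qquad |a_\nu|\le\|G\|_{L^p},
$$

such that $\|T-G\|_{W^{k,p}}\le C(d,\alpha)\,N^{k-\alpha}\|G\|_{W^{\alpha,p}}$ for $k=0,1$. The sum has at most $(3N)^d$ terms.

By the extension theorem [5, Chapter VI, Theorem 5], $f$ extends to $\mathbb R^D$ with $W^{\alpha,p}$ norm at most $C$. Multiply the extension by a fixed smooth function supported in $(-\pi,\pi)^D$ and equal to $1$ on $\Omega$, and periodize. Lemma 2 gives a sum $T$ with $|a_\nu|\le C$ and

$$
\|T-f\|_{W^{k,p}(\Omega)}\le CN^{k-\alpha},\qquad k=0,1. \tag{3}
$$

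**Step 2: Network implementation.** The next lemma is proved in Appendices E.2–E.4.

**Lemma 3.** Let $A\ge1$, $\alpha\geq2$, $K\ge2$, $P=\widetilde M\widetilde J$ and $X\subset\mathbb R^D$. Suppose that

$$
F=\sum_{\nu=1}^na_\nu\cos(\omega u_\nu+\theta_\nu),\qquad n\le AP,\quad|\omega|\le AP,\quad|a_\nu|\le A,
$$

where $u_\nu\in\mathcal F_D(2,A,A)$, $\|u_\nu\|_X\le\frac12$ and $\operatorname{Lip}_X(u_\nu)\le A$. Then, with $C=C(A,\alpha)$, there is $\widetilde f\in\mathcal C(\widetilde M,\,D+C\log(2P),\,C\widetilde J,\,K,\,C,\,1)$ such that

$$
\|\widetilde f-F\|_X+\operatorname{Lip}_X(\widetilde f-F)\le CP^{-\alpha}.
$$

Apply it with $X=\Omega$, $F=T$, $\omega=2DN$ and $u_\nu(x)=\nu\cdot x/\omega$. Each $u_\nu$ is $1$-Lipschitz and bounded by $1/2$ on $\Omega$. Storing it in two successive layers shows that it lies in $\mathcal F_D(2,2,1)$. Thus $A$ depends only on $D,\alpha,p$, and $\widetilde f$ has the architecture claimed in Theorem 2.

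**Step 3: Error estimation.** Let $E=\widetilde f-f$. Since $P\ge N$, Lemma 3 and (3) give $\|E\|_{W^{k,p}(\Omega)}\le CN^{k-\alpha}$ for $k=0,1$. This settles $s=0$ and $s=1$.

Let $0<s<1$. Since $\Omega$ is convex, every $y\in\mathbb R^D$ satisfies

$$
\|E(\cdot+y)-E\|_{L^p(\Omega\cap(\Omega-y))}\le\min\{2\|E\|_{L^p},\ |y|\,\|\nabla E\|_{L^p}\}\le CN^{-\alpha}\min\{1,N|y|\}.
$$

For $p=\infty$ the claim follows from $\min\{1,N|y|\}\le(N|y|)^s$. For $p<\infty$ it follows from

$$
\int_{\mathbb R^D}\frac{\min\{1,N|y|\}^p}{|y|^{sp+D}}\,dy=\frac{|\mathbb S^{D-1}|\,N^{sp}}{p\,s(1-s)}.\qquad∎
$$

**Remark.** For $p<\infty$ no constant can be uniform as $s\to1$. Fix an architecture and take $f=cx_1^2$ with $c>0$ small. Each network in the class is affine on the cells of a partition of $\Omega$ into a bounded number of convex sets. It is therefore affine on some ball of radius $2\delta$, with $\delta>0$ independent of the network. On the concentric ball of radius $\delta$, and for $|y|<\delta$, the difference $E(x+y)-E(x)$ equals $-2cx_1y_1$ plus a term independent of $x$. Hence, uniformly over the class,

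$$
\|E\|_{W^{s,p}}^p\ge c'\int_{|y|<\delta}\frac{|y_1|^p}{|y|^{sp+D}}\,dy\ge\frac{c''}{1-s}.
$$

## D Proof of Theorem 3

Write $P=\widetilde M\widetilde J$ and $N=P^{1/d}$, and use the atlas of Appendix A.

**Step 1: Decomposition of $f$.** The function $(f\rho_i)\circ\varphi_i^{-1}$ has compact support in $\varphi_i(U_i)\subset(0,1)^d$. Extend it by zero to $[-\pi,\pi]^d$ and then periodically. The result $G_i$ satisfies $\|G_i\|_{W^{\alpha,\infty}(\mathbb T^d)}\le1$, by (1).

For $j\ne i$ let $v_{ij}=(c_j-c_i)/|c_j-c_i|$. On $\mathbb R^D$ define

$$
\psi_i(x)=\operatorname{clip}(\varphi_i(x)),\qquad
S_i(x)=\sum_{j\ne i}\sigma\Big(\frac4r\,v_{ij}\cdot(x-c_i)-2\Big),\qquad
\gamma_i(x)=\frac\pi2\operatorname{clip}(S_i(x)).
$$

These maps are $C$-Lipschitz, and $\psi_i=\varphi_i$ on $U_i$.

On $B_{r/2}(c_i)$ every term of $S_i$ vanishes, so $\cos\gamma_i=1$ on $\operatorname{supp}\rho_i$. If $x\in\mathcal M\setminus U_i$, choose $c_j$ within $r/8$ of $x$. Then $|c_j-c_i|\ge7r/8$, so $j\neq i$ and $v_{ij}\cdot(x-c_i)\ge3r/4$. This gives $S_i(x)\ge1$ and $\cos\gamma_i(x)=0$. Therefore $f\rho_i=(G_i\circ\psi_i)\cos\gamma_i$ on all of $\mathcal M$, and

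$$
f=\sum_i(G_i\circ\psi_i)\cos\gamma_i\qquad\text{on }\mathcal M. \tag{4}
$$

**Step 2: Trigonometric approximation.** Let $T_i$ approximate $G_i$ as in Lemma 2 with $p=\infty$, and set $F=\sum_i(T_i\circ\psi_i)\cos\gamma_i$. On $\mathbb R^d$, the function $T_i-G_i$ is bounded by $CN^{-\alpha}$ and is $CN^{1-\alpha}$-Lipschitz. By (4),

$$
\|F-f\|_{\mathcal M}\le CN^{-\alpha},\qquad\operatorname{Lip}_{\mathcal M}(F-f)\le CN^{1-\alpha}. \tag{5}
$$

**Step 3: Network implementation.** Put $\omega=2(d+2)N$. The product formula for cosines gives

$$
F=\sum_{i,\nu,\pm}\frac{a_{i,\nu}}2\cos\big(\omega u_{i,\nu}^\pm+\theta_{i,\nu}\big),\qquad u_{i,\nu}^\pm=\frac{\nu\cdot\psi_i\pm\gamma_i}{\omega}.
$$

There are at most $2\cdot3^dC_{\mathcal M}P$ terms, and $|a_{i,\nu}|\le1$. Each $u_{i,\nu}^\pm$ is $C$-Lipschitz and is bounded by $(dN+\pi/2)/\omega\le1/2$.

Each $u_{i,\nu}^\pm$ also lies in $\mathcal F_D(2,C,C)$. Its first layer consists of $\sigma(\varphi_i)$, $\sigma(\varphi_i-\mathbf 1)$ and the terms of $S_i$. The weights there are at most $4/r$, and the biases are at most $2+4B\sqrt D/r\le CD$. Its second layer consists of $\sigma(\psi_i)=\psi_i$, $\sigma(S_i)$ and $\sigma(S_i-1)$. The parameters of this layer and of the output are at most $1$.

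Lemma 3 thus applies with $X=\mathcal M$ and with $A$ independent of $D$. It gives a network $\widetilde f$ with the claimed architecture.

**Step 4: Error estimation.** Since $P\ge N$, the bounds (5) also hold for $\widetilde f-f$. By Lemma 1, $((\widetilde f-f)\rho_i)\circ\varphi_i^{-1}$ is then bounded by $CN^{-\alpha}$ and is $CN^{1-\alpha}$-Lipschitz. Summing over $i$ in (1) gives $\|\widetilde f-f\|_{W^{k,\infty}(\mathcal M)}\le CN^{k-\alpha}$ for $k=0,1$. ∎

## E Lemmas and Their Proofs

### E.1 Proof of Lemma 2

Fix an even $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Let $\Psi$ be the real Schwartz function with $\int\Psi(y)e^{-\mathrm i\xi\cdot y}dy=\chi(\xi)$. Then $\int\Psi=1$, and all moments of $\Psi$ of positive order vanish. Set

$$
T(z)=\int_{\mathbb R^d}G(z-y/N)\,\Psi(y)\,dy .
$$

This function is real, and its Fourier coefficients are $\chi(\nu/N)\widehat G(\nu)$. Writing them as $a_\nu e^{\mathrm i\theta_\nu}$ and taking real parts gives the stated form, with $|a_\nu|\le(2\pi)^{-d}\|G\|_{L^1}\le\|G\|_{L^p}$.

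Let $H$ be a derivative of $G$ of order $k\in\{0,1\}$. Taylor's formula with integral remainder gives

$$
\Big\|H(\cdot-y/N)-\sum_{\mu_1+\dots+\mu_d<\alpha-k}\frac{(-y/N)^\mu}{\mu!}\,\partial^\mu H\Big\|_{L^p}\le C\Big(\frac{|y|}N\Big)^{\alpha-k}\|G\|_{W^{\alpha,p}},
$$

first for smooth $G$, and then in general by mollification. Integrate the function inside the norm against $\Psi(y)\,dy$. The first term gives the corresponding derivative of $T$, and the sum gives $H$. Since $\int|y|^{\alpha-k}|\Psi(y)|\,dy<\infty$, Minkowski's inequality finishes the proof. ∎

### E.2 Lemma 4 and its proof

**Lemma 4.** Let $\omega,\theta\in\mathbb R$, let $m\ge1$ be an integer, and put $h=2^{-m}$. Some $g\in\mathcal F_1(2m+1,12,4)$ agrees on $I=[-\frac12,\frac12]$ with the piecewise linear interpolant of $\cos(\omega t+\theta)$ at the nodes $h\mathbb Z$. On $I$, the difference $g(t)-\cos(\omega t+\theta)$ is bounded by $\omega^2h$ and is $\omega^2h$-Lipschitz.

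*Proof.* We first compute a sawtooth function. We then rotate and reflect a planar vector of that length, so that its first coordinate has the right height on every tooth.

*The sawtooth.* For $t\in[-1,1]$ put

$$
t_0=t,\qquad t_{j+1}=2|t_j|-1,\qquad\lambda=1-|t_m|.
$$

Then $\lambda$ is $0$ at even multiples of $h$, is $1$ at odd multiples of $h$, and is linear in between. Since $1-|t_{j+1}|=2\min\{|t_j|,\,1-|t_j|\}$,

$$
2^{j-m}\lambda\le\tfrac12(1-|t_{j+1}|)\le|t_j|\qquad(0\le j<m). \tag{6}
$$

*The heights.* Let $\epsilon_j=1$ if $t_j\ge0$ and $\epsilon_j=-1$ otherwise. Define

$$
\omega_j=2^{-j}\omega,\qquad\theta_0=\theta,\qquad\theta_{j+1}=\epsilon_j\theta_j+\omega_{j+1},\qquad z_j=2^{j-m}\lambda\,e^{\mathrm i\theta_j}.
$$

Then $\omega_{j+1}t_{j+1}+\theta_{j+1}=\epsilon_j(\omega_jt_j+\theta_j)$. Since the cosine is even,

$$
\cos(\omega_mt_m+\theta_m)=\cos(\omega t+\theta). \tag{7}
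$$

Let $c\in(-1,1)$ be an odd multiple of $h$. On $(c-h,c+h)$ we have $\lambda>0$, so by (6) none of $t_0,\dots,t_{m-1}$ changes sign there. Hence $\theta_m$ is constant on this interval. At $t=c$ we have $t_m=0$, so (7) gives $\cos\theta_m=\cos(\omega c+\theta)$. Therefore the function $R_\theta(t)=\operatorname{Re}z_m$ satisfies

$$
R_\theta(t)=\lambda(t)\cos(\omega c+\theta)\qquad\text{for }|t-c|\le h .
$$

In the hat-function expansion of the interpolant, $R_\theta$ is thus the contribution of the odd nodes. The even nodes contribute $R_{\theta+\omega h}(t-h)$. On $I$, the interpolant is the sum of these two functions.

*The network.* By (6), $|\operatorname{Im}z_j|\le|t_j|$ for $j<m$. Hence $|t_j+\operatorname{Im}z_j|=|t_j|+\epsilon_j\operatorname{Im}z_j$, and

$$
z_{j+1}=2e^{\mathrm i\omega_{j+1}}\Big(\operatorname{Re}z_j+\mathrm i\big(|t_j+\operatorname{Im}z_j|-|t_j|\big)\Big). \tag{8}
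$$

Use $m+1$ layers to store $(t,t_j)$ for $j=0,\dots,m$. Both $t_0$ and $z_0$ are affine functions of the last of these layers. Then use $m$ more layers to store

$$
(t_j,\ \operatorname{Re}z_j,\ t_j+\operatorname{Im}z_j),\qquad j=0,\dots,m-1 .
$$

Given such a layer, $t_{j+1}$ is affine in its neurons and, by (8), $z_{j+1}$ is linear in them. All coefficients have modulus at most $2$. So $R_\theta$ is computed on $[-1,1]$ by a member of $\mathcal F_1(2m+1,6,4)$. Two such networks side by side give $g$.

*The error.* On each grid interval the difference vanishes at both ends and has second derivative bounded by $\omega^2$. By Rolle's theorem its derivative is bounded by $\omega^2h$, so the difference itself is bounded by $\omega^2h^2$. ∎

### E.3 Lemma 5 and its proof

**Lemma 5.** Let $\kappa\ge1$, $K\ge2$ and $M\ge1$. Any sum of $n$ functions in $\mathcal F_D(\ell,w,\kappa)$ belongs to $\mathcal C(M,\ D+\ell,\ 2w\lceil n/M\rceil+2,\ K,\ \kappa,\ 1)$.

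*Proof.* Group the terms into $M$ functions in $\mathcal F_D(\ell,w\lceil n/M\rceil,\kappa)$, some of which may be zero. Pad the input to $[x\ 0\ 0]$. For each of the $M$ functions $g$, written as in (2), we build a block that reads only the first channel.

Let $w_j$ be the $j$-th column of $W_1$. Start from $X_0=x$ and $Y_0=0$. For $j=1,\dots,D$, let $X_j$ be $X_{j-1}$ shifted up by one row, with a zero in the last row, and let

$$
Y_j=Y_{j-1}+X_{j-1}w_j^\top+\tfrac1D\mathbf 1b_1^\top .
$$

This update is a convolution of size two plus a bias, with parameters bounded by $\kappa$. So the $j$-th layer of the block can store $(X_j,Y_j)$, using at most $2w\lceil n/M\rceil+2$ channels.

The first entry of $X_{j-1}$ is $x_j$. Hence the first row of $\sigma(Y_D)$ is $\sigma(W_1x+b_1)^\top$. Filters of size one act on each row as ordinary weight matrices, so $\ell-1$ more layers produce the last hidden layer of $g$ in the first row. One final layer outputs three channels. The first is identically zero, and the other two have first entries $\sigma(g(x))$ and $\sigma(-g(x))$.

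With its shortcut, this block leaves the first channel equal to $x$ and adds $g(x)$ to $Z_{1,2}-Z_{1,3}$. The output map returns $Z_{1,2}-Z_{1,3}$ after the last block. ∎

### E.4 Proof of Lemma 3

Take $m=\lceil(\alpha+3)\log_2(2P)\rceil$. Let $g_\nu$ be the network of Lemma 4 for $(\omega,\theta_\nu)$, and set

$$
\widetilde f=\sum_{\nu=1}^na_\nu\,g_\nu\circ u_\nu .
$$

Each term lies in $\mathcal F_D(2m+3,12A,4A)$, and $\lceil n/\widetilde M\rceil\le A\widetilde J+1$. Lemma 5 with $M=\widetilde M$ gives the stated architecture. Each $u_\nu$ maps $X$ into $I$ and is $A$-Lipschitz, so Lemma 4 gives

$$
\|\widetilde f-F\|_X+\operatorname{Lip}_X(\widetilde f-F)\le nA(1+A)\,\omega^22^{-m}\le2A^5P^{-\alpha}.\qquad∎
$$
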